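# Correlation-Aware Optimality Gap for Over-the-Air Federated Learning With Smooth Polyak–Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation (AirComp) lets a federated learning (FL) server collect all local gradients in one transmission, at the price of an aggregation error in every round. Long-term designs such as that of Zhao et al. minimize a bound on the optimality gap that adds up the bias and mean square error of each round. Such a bound cannot tell whether successive errors reinforce or cancel each other. In this paper, we consider an $L$-smooth loss that satisfies the Polyak–Łojasiewicz condition with constant $\mu<L$, and a constant learning rate $\alpha\le 1/L$. For every error sequence, we bound the final gap through the output of a low-pass filter driven by the errors. For $\alpha\ge\mu/L^2$, this improves the bound of Zhao et al. round by round. We then limit the power of the filtered error in each round and allow arbitrary dependence. The worst-case gap is found exactly whenever an explicit scalar sequence is nonincreasing, which extends the recently established exact rate of error-free gradient descent. For every positive Lipschitz power profile, it is found in the limit $\alpha L\to0$ with $\alpha\ge\mu/L^2$ and unrestricted dimension. Finally, the worst-case error floor is determined within a factor of 23 for every stationary error spectrum.

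## I. Introduction

Federated learning (FL) trains a shared model on data that stay at the edge devices, and repeated gradient uploads are among its main costs. Over-the-air computation (AirComp) reduces this cost by letting the channel add the signals of all devices. Since fading and noise distort the sum, transceiver design needs a rule that converts communication errors into learning performance.

A common rule is an upper bound on the optimality gap under smoothness and the Polyak–Łojasiewicz (PL) condition. Zhao et al. [1, Theorem 1] bounded the gap by a geometrically weighted sum of per-round biases and mean square errors. They used it to design a system assisted by an intelligent reflecting surface (IRS), and read a *later-is-better* principle from its weights. A related bound appears in [2], and the underlying optimization results include [3], [4]. For error-free gradients, the classical rate was improved in [5]. Recently, Cortild and Ketels [6] proved that the exact contraction factor is $(1-\mu\alpha)^2$ for $\alpha\le1/L$.

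Errors in different rounds are often dependent, either because the channel varies slowly or because devices compensate past errors [7]. The closest analysis of such dependence is that of Koloskova et al. [8]. For linear combinations of independent noises and $\alpha\le1/(4L)$, they bounded the average squared gradient norm, and the average gap of convex losses, up to constant or logarithmic factors. Window averages of the errors were used to obtain order-wise rates in [9]. Frequency-domain bounds for strongly convex losses were given in [10], and PL losses with Markovian noise were studied in [11].

However, the per-round bounds charge an error that alternates in sign as much as a constant one. The analyses that capture cancellation do not, to our knowledge, identify the worst-case final gap of a PL loss, and the exact result of [6] allows no errors.

In this paper, we give one bound that captures cancellation and has sharp constants. For $L$-smooth PL losses and a constant learning rate $\alpha\le1/L$, our contributions are the following.

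- We bound the final gap, for every error sequence, by the low-pass filtered errors (Theorem 1). A special case improves each summand of [1, Theorem 1] when $\alpha\ge\mu/L^2$. For smaller $\alpha$, it improves that bound evaluated at a smoothness constant between $L$ and $L+\mu$.
- We find the worst-case gap under arbitrarily dependent errors with given limits on the filtered power (Theorem 2). The value is exact when an explicit scalar sequence is nonincreasing, and zero error gives the rate of [6] for $\alpha\le1/L$. For every positive Lipschitz profile, we obtain the exact limit as $\alpha L\to0$ with $\alpha\ge\mu/L^2$, in unrestricted dimension.
- We determine the worst-case error floor for every stationary error spectrum within a factor of 23 (Theorem 3). Quadratic losses can underestimate this floor by a factor of order $L/\mu$.

Section II presents the model, and Section III gives the convergence analysis and formulates the worst-case problem. Section IV treats that problem, Section V gives numerical examples, and Section VI concludes.

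*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $(x)_+=\max\{x,0\}$, and $\jmath^2=-1$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

## II. System Model

### A. Federated Learning Procedure

As in [1], $K$ devices and a base station (BS) minimize a loss $F:\mathbb R^d\to\mathbb R$ with minimum value $F^*$. In round $t$, device $k$ computes a mini-batch gradient $g_{k,t}$ at the current model $w_t$. The BS forms an estimate $\hat g_t$ of $\bar g_t=\frac1K\sum_k g_{k,t}$, and the model becomes $w_{t+1}=w_t-\alpha\hat g_t$. The optimality gap is $\Delta_t=F(w_t)-F^*$.

### B. Over-the-Air Aggregation

The aggregation error $\varepsilon_t=\hat g_t-\bar g_t\in\mathbb R^d$ depends on the channels, the transceivers, the IRS phase shifts and the receiver noise. We merge it with the sampling error and write $e_t=\hat g_t-\nabla F(w_t)$, so that

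$$w_{t+1}=w_t-\alpha\big(\nabla F(w_t)+e_t\big).\tag{1}$$

Only (1) is used below. The errors may be biased, dependent across rounds, and dependent on the iterates.

## III. Convergence Analysis and Problem Formulation

In this section, we state the assumptions, recall the bound of [1], and give the new bound. We then formulate the problem that measures its sharpness.

### A. Convergence Analysis

**Assumption 1 (Smoothness).** $\|\nabla F(w)-\nabla F(w')\|\le L\|w-w'\|$ for all $w,w'$.

**Assumption 2 (PL condition).** For some $0<\mu<L$, we have $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

For unbiased mini-batch gradients and $\alpha\le1/L$, Theorem 1 of [1] reads

$$\mathbb E\Delta_{T+1}\le(1-\mu\alpha)^T\mathbb E\Delta_1+\frac\alpha2\sum_{t=1}^T(1-\mu\alpha)^{T-t}\Big\{(1-L\alpha)\|\mathbb E\varepsilon_t\|^2+L\alpha\,\mathbb E\|\varepsilon_t\|^2+L\alpha\,\mathbb E\|\bar g_t\|^2\Big\}.\tag{2}$$

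Its proof treats $\varepsilon_t$ as uncorrelated with the sampling error, given the past. For dependent errors, $\|\mathbb E\varepsilon_t\|^2$ must also be read as the mean square of the conditional mean given the past. Indeed, let $F(w)=\mu w^2/2$, let the local gradients be exact, and let all $\varepsilon_t$ equal one uniformly random sign. The gap tends to $1/(2\mu)$, whereas the unconditional reading gives $L\alpha/\mu$. We use the conditional reading throughout.

For $0<\alpha\le1/L$, define

$$\ell=\max\Big\{L,\frac{L+\mu}{1+\alpha L}\Big\},\qquad\beta=\alpha\ell,\qquad\gamma=\frac\mu\ell,\qquad\nu=\alpha\mu=\beta\gamma .$$

Then $L\le\ell<L+\mu$, with $\ell=L$ exactly when $\alpha\ge\mu/L^2$. Moreover,

$$\beta\le1,\qquad(1-\beta)L/\ell\le1-\gamma.\tag{3}$$

The *filtered error* is given by

$$u_0=0,\qquad u_t=(1-\beta)u_{t-1}+\beta e_t.\tag{4}$$

For a horizon $T$, we use the weights

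$$\omega_t=\nu(1-\gamma)(1-\nu)^{T-1-t}\quad(0\le t<T),\qquad\omega_T=\gamma .$$

A sequence $\theta_0,\dots,\theta_T\in[0,1]$ is *admissible* if $\theta_{t+1}\le(1-\beta)\theta_t+\beta$ for all $t<T$. It is a free parameter of the analysis and does not affect the algorithm. We associate with it

$$q_t=\frac{1-\gamma\big((1-\beta)\theta_t+\beta\big)}{1-\gamma\theta_{t+1}}\in(0,1],\qquad Q_t=\prod_{j=t}^{T-1}q_j,\qquad Q_T=1 .$$

**Theorem 1 (Correlation-Aware Optimality Gap).** Let Assumptions 1–2 hold, let $0<\alpha\le1/L$, and let $(\theta_t)$ be admissible. Put $v_t=u_t-\theta_0(1-\beta)^t\nabla F(w_1)$. Then, for every error sequence,

$$\Delta_{T+1}\le(1-\nu)^TQ_0\Big(\Delta_1-\frac{\theta_0}{2\ell}\|\nabla F(w_1)\|^2\Big)+\frac1{2\mu}\sum_{t=0}^T\omega_tQ_t\frac{\|v_t\|^2}{\theta_t}.\tag{5}$$

*Proof.* See Appendix A. ∎

Since (5) holds on every path, it also applies between any two rounds, with the filter restarted at the first of them. The choice $\theta_t\equiv1$ can be compared directly with (2).

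**Corollary 1.** Let Assumptions 1–2 hold and $0<\alpha\le1/L$. Put $v_0=-\nabla F(w_1)$ and $v_t=(1-\beta)v_{t-1}+\beta e_t$. Then, for every error sequence,

$$\Delta_{T+1}\le(1-\mu\alpha)^T\Delta_1+\frac\alpha2\sum_{t=1}^T(1-\mu\alpha)^{T-t}\Big\{\|e_t\|^2-(1-\ell\alpha)\|e_t-v_{t-1}\|^2\Big\}.\tag{6}$$

Here the PL inequality is needed only at the iterates.

*Proof.* See Appendix A. ∎

Suppose that the errors are square integrable and $\mathbb E\Delta_1<\infty$. Let $b_t$ be the conditional mean of $e_t$ given the past. Since $v_{t-1}$ is determined by the past, the braces in (6) have expectation

$$\mathbb E\|b_t\|^2+\ell\alpha\,\mathbb E\|e_t-b_t\|^2-(1-\ell\alpha)\,\mathbb E\|b_t-v_{t-1}\|^2.$$

Under the hypotheses of (2), the braces in (2) equal

$$\mathbb E\|b_t\|^2+L\alpha\,\mathbb E\|e_t-b_t\|^2+L\alpha\,\mathbb E\|\nabla F(w_t)\|^2.\tag{7}$$

Hence, for $\alpha\ge\mu/L^2$, (6) improves every summand of (2). The negative term is a credit for any bias that departs from the recent average error. For $\alpha<\mu/L^2$, the same comparison holds with $\ell$ in place of $L$ in (2). The case $T=1$ of (6) follows from a known descent inequality [12].

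The proof draws on several known ideas. It follows a virtual iterate [8], [13] and evaluates an envelope of the loss there, as in [14]. Our envelope is the sup-convolution [15], with a parameter that changes from round to round. The exponential averaging was suggested by Zames–Falb multipliers [16].

### B. Problem Formulation

Theorem 1 suggests specifying a communication scheme by the power of its filtered error. Given $\Delta>0$ and $U_1,\dots,U_T\ge0$, the best guarantee that such a specification permits is

$$(\mathrm{P1}):\qquad\mathcal G=\sup\ \mathbb E\Delta_{T+1}\quad\text{s.t.}\quad\mathbb E\Delta_1\le\Delta,\quad\mathbb E\|u_t\|^2\le U_t^2\ \ (1\le t\le T).$$

The supremum is over all dimensions, all losses satisfying Assumptions 1–2, and all joint laws of $w_1,e_1,\dots,e_T$.

## IV. Worst-Case Optimality Gap

In this section, we first treat (P1) and then turn to stationary errors.

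### A. Finite Horizon

**Theorem 2 (Worst-Case Gap).** Let $0<\mu<L$ and $0<\alpha\le1/L$.

**(a)** Put $U_0=0$, $G_0=\sqrt{2\mu\Delta}$ and

$$G_t=(1-\nu)G_{t-1}+\gamma\big(U_t-(1-\beta)U_{t-1}\big).$$

If $G_0\ge G_1\ge\dots\ge G_T$, then

$$\mathcal G=\frac{G_T^2}{2\mu}=\frac1{2\mu}\Big((1-\mu\alpha)^T\sqrt{2\mu\Delta}+\sum_{t=1}^T\omega_tU_t\Big)^2,\tag{8}$$

and the supremum is attained with $d=1$.

**(b)** Fix $\mu,\Delta,s>0$ and a positive Lipschitz function $U$ on $[0,s]$. Let $T=\lfloor s/\nu\rfloor$ and $U_t=U(\nu t)$. If $\alpha$ and $L$ vary so that $\alpha L\to0$ and $\alpha\ge\mu/L^2$, then $\mathcal G\to G(s)^2/(2\mu)$, where $G(0)=\sqrt{2\mu\Delta}$ and

$$G'=\begin{cases}U-G,&U\le G,\\[2pt]\dfrac{U^2-G^2}{2G},&U\ge G.\end{cases}\tag{9}$$

*Proof.* See Appendix B. ∎

The condition in (a) says that training is still making progress. For any fixed profile, it holds once $\Delta$ is large enough. With $U_t\equiv0$, (8) gives the rate $(1-\mu\alpha)^{2T}$ of [6]. The weights $\omega_t$ increase with $t$, so in this regime *later-is-better* is a property of the true worst case. The weights act on the amplitudes of the filtered errors.

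Part (b) also covers profiles that push the gap back up. On the second branch of (9), $G'$ exceeds the value $U-G$ produced by the quadratic loss of part (a), by $(U-G)^2/(2G)$. Our matching instance on this branch is a high-dimensional nonconvex loss.

### B. Stationary Errors

Suppose that

$$\mathbb E\langle e_t,e_{t'}\rangle=\int\cos\big((t-t')\varphi\big)\,S(d\varphi)\tag{10}$$

for a finite measure $S$ on $[0,\pi]$. A constant bias corresponds to an atom at zero. For $0<\lambda\le\ell$, define

$$W_\lambda(\varphi)=\frac{(\alpha\lambda)^2}{(\alpha\lambda)^2+4(1-\alpha\lambda)\sin^2(\varphi/2)},\qquad P_\lambda=\int W_\lambda\,dS .$$

Let $\mathcal G_\infty(S)$ be the supremum of $\limsup_T\mathbb E\Delta_T$ over all dimensions, all losses satisfying Assumptions 1–2, and all joint laws of $w_1$ and the errors that satisfy $\mathbb E\Delta_1<\infty$ and (10).

**Theorem 3 (Error Floor).** For all $0<\mu<L$, $0<\alpha\le1/L$ and $S$,

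$$\frac1{23}\cdot\frac{P_\ell}{2\mu}\le\mathcal G_\infty(S)\le\frac{P_\ell}{2\mu}.\tag{11}$$

The lower bound holds already with $d=3$. The upper bound is attained when $S$ is concentrated at zero.

*Proof.* See Appendix C. ∎

Thus errors are forgotten over about $1/(\mu\alpha)$ rounds, but in the worst case they cancel only within about $1/(L\alpha)$ rounds.

Quadratic losses do not suffice for the lower bound. If $e_t=(-1)^te$, an eigendirection of curvature $\lambda$ contributes $\lambda\alpha^2/(2(2-\alpha\lambda)^2)$ per unit error power. Every quadratic therefore has floor at most $P_\ell/(2L)$, whereas the worst case is at least $P_\ell/(46\mu)$.

## V. Numerical Examples

We evaluate the formulas at the MNIST parameters of [1], namely $\mu=0.2$, $L=10$ and $\alpha=0.005$. These give $\ell=L$ and $\beta=0.05$. For unit-power Gauss–Markov errors with correlation coefficient $a$,

$$P_\ell=\frac{\beta}{2-\beta}\cdot\frac{1+a(1-\beta)}{1-a(1-\beta)}.$$

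The corresponding quantity from (2) is $a^2+\beta(1-a^2)$, even after the last term of (7) is dropped.

**Table I.** Upper bounds on $2\mu$ times the error floor.

| $a$ | 1 | 0.9 | 0.5 | 0 | −0.5 | −1 |
|---|---|---|---|---|---|---|
| Per-round bound | 1 | 0.82 | 0.29 | 0.050 | 0.29 | 1 |
| Theorem 3 | 1 | 0.33 | 0.072 | 0.026 | 0.0091 | 0.00066 |

The bounds agree for a frozen error. For white errors, our value matches the classical stochastic gradient analysis [17]. For alternating errors, the two bounds differ by a factor of about 1500.

## VI. Conclusion

For smooth PL losses and $\alpha\le1/L$, we have bounded the optimality gap of AirComp-based FL by the low-pass filtered errors, with no assumption on their dependence. The bound is exact in the descending regime, exact in the limit of Theorem 2(b), and within a factor of 23 of the floor for every spectrum. The worst cases range over general error processes, which a particular transceiver need not produce. We have not determined the value of (P1) at finite parameters outside the descending regime, or the best constant in (11).

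## Appendix A: Proof of Theorem 1 and Corollary 1

Assume $F^*=0$. Define $\Phi(z,0)=F(z)$ and

$$\Phi(z,\tau)=\sup_y\Big\{F(y)-\frac{\|y-z\|^2}{2\tau}\Big\},\qquad0<\tau\le1/L .$$

This function is nondecreasing and left-continuous in $\tau$, and it may be infinite at $\tau=1/L$. For $0<\tau<1/L$, the maximand is strongly concave, and its maximizer $x$ satisfies

$$x=z+\tau\nabla F(x),\qquad\Phi(z,\tau)=F(x)-\tfrac\tau2\|\nabla F(x)\|^2.\tag{12}$$

We need two consequences of the inequality $|F(y)-F(x)-\langle p,y-x\rangle|\le\frac L2\|y-x\|^2$, where $x$ is now arbitrary and $p=\nabla F(x)$. Its upper half, together with the choice $y=x$, gives

$$\Phi(x-\tau p,\tau)=F(x)-\tfrac\tau2\|p\|^2.\tag{13}$$

Its lower half, at $y=x+n/(1+\tau L)$ with $n=z-x+\tau p$, gives

$$\Phi(z,\tau)\ge F(x)-\frac\tau2\|p\|^2+\langle p,n\rangle-\frac{L\|n\|^2}{2(1+\tau L)}.\tag{14}$$

The first lemma adapts to the sup-convolution an argument used for proximal steps in [18] and [6].

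**Lemma 1.** The function $\tau\mapsto(1-\mu\tau)\Phi(z,\tau)$ is nondecreasing on $[0,1/L]$.

*Proof.* The maximizer in (12) is the fixed point of a contraction, so it is continuous in $\tau\in[0,1/L)$. The envelope theorem gives $\partial_\tau\Phi=\frac12\|\nabla F(x)\|^2$ on $(0,1/L)$. By (12) and Assumption 2, $\mu\Phi\le(1-\mu\tau)\partial_\tau\Phi$. Continuity at $0$ and left-continuity at $1/L$ cover the endpoints. ∎

The second lemma is the main step.

**Lemma 2.** Let $w,z\in\mathbb R^d$ and $0\le\tau\le1/\ell$, with $z=w$ if $\tau=0$. Put

$$g=\nabla F(w),\quad c=w-g/\ell,\quad z^+=(1-\beta)z+\beta c,\quad\tau^+=(1-\beta)\tau+\beta/\ell .$$

Then

$$\Phi(z^+,\tau^+)\le(1-\nu)\Phi(z,\tau)+(\beta-\nu)\frac{\|z-w\|^2}{2\tau}.\tag{15}$$

*Proof.* If $\tau=0$, then $(z^+,\tau^+)=(w-\alpha g,\alpha)$, and (15) follows from (13) and the PL inequality at $w$. The case $\tau=1/\ell$ follows from smaller $\tau$ by left-continuity. So let $0<\tau<1/\ell$.

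By (13) and the PL inequality at $w$,

$$\Phi(c,1/\ell)\le(1-\gamma)F(w).\tag{16}$$

Put $n=z-w+\tau g$. Applying (14) at the point $w$ and expanding $\|z-w\|^2=\|n-\tau g\|^2$, we get

$$D:=\Phi(z,\tau)+\frac{\|z-w\|^2}{2\tau}-F(w)\ge\frac{\|n\|^2}{2\tau(1+\tau L)}.\tag{17}$$

If $\beta=1$, then (15) follows from (16) and $D\ge0$. So let $\beta<1$, which gives $\tau\le\tau^+<1/\ell$.

Let $x$ be the maximizer for $\Phi(z^+,\tau^+)$, let $p=\nabla F(x)$, and put $a=(z+\tau p)-(c+p/\ell)$. Since $x=z^++\tau^+p$,

$$z-x+\tau p=\beta a,\qquad c-x+p/\ell=-(1-\beta)a .$$

Apply (14) at $x$ to $(z,\tau)$ and to $(c,1/\ell)$, and add the results with weights $1-\beta$ and $\beta$. The inner products cancel, and (12) yields

$$\Phi(z^+,\tau^+)\le(1-\beta)\Phi(z,\tau)+\beta\,\Phi(c,1/\ell)+E,\qquad E=\frac{\beta(1-\beta)L(1+\tau^+L)}{2(1+\tau L)(1+L/\ell)}\|a\|^2.\tag{18}$$

To bound $\|a\|$, set $J(\sigma)=x-w-\sigma(p-g)$. Then $J(1/\ell)=(1-\beta)a$ and $J(\tau^+)=(1-\beta)n$. Assumption 1 gives

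$$\langle J(1/L),J(-1/L)\rangle=\|x-w\|^2-\|p-g\|^2/L^2\ge0 .$$

We also have

$$\frac{2J(\sigma)}{1+\sigma L}=J(1/L)+\frac{1-\sigma L}{1+\sigma L}\,J(-1/L).$$

Hence $\|J(\sigma)\|/(1+\sigma L)$ is nonincreasing on $[0,1/L]$, and so $\|a\|\le\frac{1+L/\ell}{1+\tau^+L}\|n\|$. Using (17), then $\tau\le\tau^+\le1/\ell$, and then (3), we obtain

$$E\le\beta(1-\beta)\frac{\tau L(1+L/\ell)}{1+\tau^+L}D\le\beta(1-\beta)\frac L\ell D\le(\beta-\nu)D .$$

By (16), the right side of (18) is therefore at most $(1-\beta)\Phi(z,\tau)+(\beta-\nu)(F(w)+D)$. This equals the right side of (15). ∎

We now prove (5). We may assume that $v_t=0$ whenever $\theta_t=0$, since otherwise its right side is infinite. Put

$$z_t=w_{t+1}+v_t/\ell,\qquad M_t=\Phi(z_t,\theta_t/\ell).$$

The sequence $v_t$ obeys the recursion in (4). Combining it with (1), the error cancels:

$$z_{t+1}=(1-\beta)z_t+\beta\big(w_{t+1}-\nabla F(w_{t+1})/\ell\big).$$

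Apply Lemma 2, and then use Lemma 1 to lower the parameter from $((1-\beta)\theta_t+\beta)/\ell$ to $\theta_{t+1}/\ell$. This gives

$$M_{t+1}\le q_t\Big[(1-\nu)M_t+\frac{\beta-\nu}{2\ell}\cdot\frac{\|v_t\|^2}{\theta_t}\Big].\tag{19}$$

By (13), $M_0=\Delta_1-\theta_0\|\nabla F(w_1)\|^2/(2\ell)$. By the definition of $\Phi$, $\Delta_{T+1}\le M_T+\|v_T\|^2/(2\ell\theta_T)$. Since $(\beta-\nu)/\ell=\nu(1-\gamma)/\mu$ and $1/\ell=\gamma/\mu$, iterating (19) proves (5).

For Corollary 1, take $\theta_t\equiv1$, so that $q_t=1$ and Lemma 1 is not needed. The quantity $V_t=M_t+\|v_t\|^2/(2\ell)$ satisfies $V_0=\Delta_1$ and $V_T\ge\Delta_{T+1}$. By (19),

$$V_t\le(1-\nu)V_{t-1}+\frac{\|v_t\|^2-(1-\beta)\|v_{t-1}\|^2}{2\ell}.$$

The numerator equals $\beta\|e_t\|^2-\beta(1-\beta)\|e_t-v_{t-1}\|^2$, and (6) follows. ∎

## Appendix B: Proof of Theorem 2

### A. Part (a)

Put $Z_t=G_t-\gamma U_t$. Then $Z_0>0$ and

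$$Z_{t+1}=(1-\nu)G_t-\gamma(1-\beta)U_t=(1-\nu)Z_t+\nu(1-\gamma)U_t .$$

Thus $G_t\ge Z_t>0$ and $G_T=(1-\nu)^TG_0+\sum_t\omega_tU_t$. Choose $\theta_t=U_t/G_t$. Then $\theta_0=0$, so $v_t=u_t$, and

$$1-\gamma\theta_{t+1}=\frac{Z_{t+1}}{G_{t+1}},\qquad1-\gamma\big((1-\beta)\theta_t+\beta\big)=\frac{Z_{t+1}}{G_t}.$$

Since $G_{t+1}\le G_t$, the sequence is admissible, and $Q_t=G_T/G_t$. If $U_t=0$, then $u_t=0$ almost surely. Taking expectations in (5) gives

$$2\mu\,\mathbb E\Delta_{T+1}\le G_T\Big((1-\nu)^TG_0+\sum_t\omega_tU_t\Big)=G_T^2 .$$

For equality, take $F(w)=\mu w^2/2$, $w_1=G_0/\mu$ and $e_t=-(U_t-(1-\beta)U_{t-1})/\beta$. Then $u_t=-U_t$ and $\mu w_{t+1}=G_t$.

### B. Upper Bound in Part (b)

In this regime, $\ell=L$ and $\gamma\le\beta\to0$. The solution of (9) moves toward $U$, so it stays in a compact subset of $(0,\infty)$ and is Lipschitz.

Fix a Lipschitz function $\vartheta:[0,s]\to(0,1)$ and put

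$$\theta_t=\min\{\vartheta(\nu t),\ 1-(1-\beta)^t\}.$$

The first sequence in the minimum has increments $O(\gamma\beta)$, so it is admissible for small $\gamma$. The second is admissible as well. Hence so is their minimum, and $\theta_0=0$.

There are constants $c,C>0$ such that $\theta_t=\vartheta(\nu t)$ for $t\ge C/\beta$ and $\theta_t\ge c\beta t$ for $t\le C/\beta$. The rounds $t\le C/\beta$ therefore contribute $O(\gamma\log(1/\beta))=o(1)$ to the expectation of the sum in (5). The term $t=T$ contributes $O(\gamma)$. Moreover,

$$Q_t=\frac{1-\gamma\theta_t}{1-\gamma\theta_T}\prod_{j=t}^{T-1}\Big(1-\frac{\nu(1-\theta_j)}{1-\gamma\theta_j}\Big),$$

so $(1-\nu)^{T-t}Q_t=\exp\big(-\int_{\nu t}^s(2-\vartheta)\big)+o(1)$ uniformly in $t$. The remaining terms form a Riemann sum. Consequently $\limsup2\mu\mathcal G\le\Gamma(s)$, where

$$\Gamma'=-(2-\vartheta)\Gamma+U^2/\vartheta,\qquad\Gamma(0)=2\mu\Delta .$$

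By (9), $G^2$ solves this equation for $\vartheta^*=\min\{1,U/G\}$. Taking $\vartheta=(1-\delta)\vartheta^*$ and letting $\delta\to0$ proves the upper bound.

### C. Lower Bound in Part (b)

We use the following special case of the extension theorem of Wells [19] (see also [20]). Let $Y\subset\mathbb R^n$ be closed, let $M>0$, and let $p:Y\to\mathbb R^n$ satisfy

$$\tfrac12\big|\langle p(y)+p(y'),y-y'\rangle\big|+\frac{\|p(y)-p(y')\|^2}{4M}\le\frac M4\|y-y'\|^2\qquad(y,y'\in Y).\tag{20}$$

Then some $f:\mathbb R^n\to\mathbb R$ with $M$-Lipschitz gradient has $f=0$ and $\nabla f=p$ on $Y$.

Dividing $F$, $e_t$, $L$, $U$ and $\Delta$ by $\mu$, and multiplying $\alpha$ by $\mu$, we may assume $\mu=1$. Then $\nu=\alpha$ and $L\ge1/\beta\to\infty$. Fix $\delta\in(0,1)$ and set

$$m=1+\delta,\qquad B=(1-\delta)\min\{U,G\},\qquad N=(1-\delta)U^2-B^2 .$$

Both $B$ and $N$ are positive and Lipschitz. Let $H$ solve

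$$H'=m(B-H)+\frac N{2H},\qquad H(0)=G(0).\tag{21}$$

This solution stays in a compact subset of $(0,\infty)$ on $[0,s]$. For $\delta=0$, the solution is $G$. Hence $H(s)\to G(s)$ as $\delta\to0$.

*1) Trajectory.* Write $B_t=B(\alpha t)$ and $N_t=N(\alpha t)$. Define the Euler approximation

$$H_1=G(0),\qquad H_{t+1}=H_t+\alpha\Big(m(B_t-H_t)+\frac{N_t}{2H_t}\Big).$$

For small $\alpha$, the $H_t$ are uniformly bounded above and away from zero, their increments are $O(\alpha)$, and $H_{T+1}\to H(s)$.

Write $w=(x,y)\in\mathbb R\times\mathbb R^{T+1}$, and let $a_0,\dots,a_T$ be an orthonormal basis of the second factor. For a constant $\Lambda>0$, define

$$e_t=-\Big(B_t,\ \frac{N_t}{2m\Lambda H_t}a_0+\sqrt{\frac{2N_t}\beta}\,a_t\Big),\qquad w_1=(H_1/m,0),\qquad w_{t+1}=w_t-\alpha\big((H_t,0)+e_t\big).$$

The linear function $h(w)=x+\Lambda\langle a_0,y\rangle$ satisfies $m\,h(w_t)=H_t$, by induction.

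Since $B$ and $N$ are Lipschitz and $\alpha/\beta=1/L$, the $x$-component of $u_t$ has magnitude at most $B_t+O(1/L)$. Its components along $a_1,\dots,a_T$ have total square

$$2\beta\sum_{j=0}^{t-1}(1-\beta)^{2j}N_{t-j}\le\frac{2N_t}{2-\beta}+O(1/L).$$

Its $a_0$-component is $O(1/\Lambda)$. Thus $\|u_t\|^2\le(1-\delta)U_t^2+O(\Lambda^{-2})+o(1)$ uniformly in $t$. We fix $\Lambda$, independently of $\alpha$ and $L$, so large that eventually $\|u_t\|\le U_t$ for all $t$. Below, constants may depend on $\delta$ and $\Lambda$, but not on $\alpha$ or $L$.

*2) Extension.* Write $w_t=(x_t,y_t)$, and put $M=L/m$ and $p(y_t)=-\Lambda H_ta_0$. For $i<j$, let $\sigma=\alpha(j-i)$ and $A=\alpha\sum_{t=i}^{j-1}N_t$. For suitable constants $c,C>0$,

$$\|y_j-y_i\|^2\ge\frac{2A}L+c\sigma^2,\qquad\|p(y_j)-p(y_i)\|^2\le C\sigma^2,$$

$$\tfrac12\big|\langle p(y_i)+p(y_j),y_j-y_i\rangle\big|=\frac{H_i+H_j}2\sum_{t=i}^{j-1}\frac{\alpha N_t}{2mH_t}\le\frac A{2m}+C\sigma^2 .$$

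The right side of (20) is at least $A/(2m)+Mc\sigma^2/4$. So (20) holds for all these pairs when $L$ is large.

Let $\bar p=\max_t\|p(y_t)\|=O(1)$. Let $Y$ consist of the $y_t$ and of all points at distance at least $3\bar p/M$ from every $y_t$, and set $p=0$ at the latter points. Condition (20) still holds, because $\bar pr/2+\bar p^2/(4M)\le Mr^2/4$ for $r\ge3\bar p/M$.

Let $f$ be the extension. Every point outside $Y$ is within $3\bar p/M$ of some $y_t$. Hence $\|\nabla f\|\le4\bar p$ and $|f|\le12\bar p^2/M=O(1/L)$ everywhere.

*3) Loss.* Fix a constant $h_0>0$ with $2h_0<h(w_t)$ for all $t$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,h_0]$ and equals one on $[2h_0,\infty)$. Define

$$F(w)=\frac m2h(w)^2+\chi\big(h(w)\big)f(y).$$

By the bounds on $f$, the Lipschitz constant of $\nabla F$ is at most $L/m+O(1)$, which is below $L$ for large $L$.

Where $h\le h_0$, we have $(\partial_xF)^2=m^2h^2\ge2F\ge0$. Where $h\ge h_0$, we have $\partial_xF=mh+O(1/L)$ and $2F=mh^2+O(1/L)$ uniformly. Since $m>1$, the inequalities $(\partial_xF)^2\ge2F\ge0$ hold there too for large $L$. Thus $F^*=0$ and Assumptions 1–2 hold.

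Finally, $\nabla F(w_t)=(H_t,\ \Lambda H_ta_0+p(y_t))=(H_t,0)$, so the trajectory obeys (1). Also $F(w_t)=H_t^2/(2m)$, and in particular $F(w_1)\le\Delta$. Therefore $\liminf\mathcal G\ge H(s)^2/(2m)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### A. Upper Bound

Take $\theta_t\equiv1$ in Theorem 1. By (10),

$$\mathbb E\|u_t\|^2=\int\Big|\beta\sum_{i=0}^{t-1}(1-\beta)^ie^{\jmath i\varphi}\Big|^2S(d\varphi)\to P_\ell .$$

Smoothness gives $\|\nabla F(w_1)\|^2\le2L\Delta_1$, so $\mathbb E\|v_t-u_t\|^2\to0$. The weights $\omega_t$ sum to at most one, and the weight of each fixed round vanishes as $T\to\infty$. Hence (5) gives $\limsup\mathbb E\Delta_T\le P_\ell/(2\mu)$. A constant error and $F(w)=\mu w^2/2$ give equality.

### B. Lower Bound

We may assume $S\ne0$. Write $w=(x,y)\in\mathbb R\times\mathbb R^2$, and identify $\mathbb R^2$ with $\mathbb C$.

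*1) Errors.* Let $0<k\le L$ and $r=\sqrt{P_k}/k$. Suppose that $\nabla F(0,y)=(0,ky)$ whenever $\|y\|=r$. Draw one frequency $\varphi$ from the probability measure $W_k\,dS/P_k$, and set

$$y_t=re^{\jmath(t-1)\varphi},\qquad e_t=\Big(0,\frac{(1-\alpha k)y_t-y_{t+1}}\alpha\Big).$$

Then $w_t=(0,y_t)$ obeys (1), so the iterates never leave the circle. Also $\langle e_t,e_{t'}\rangle=P_k\cos((t-t')\varphi)/W_k(\varphi)$, whose expectation is (10).

To compare $P_k$ with $P_\ell$, put $\psi(\lambda)=\lambda/(2-\alpha\lambda)$. The ratio $W_k/W_\ell$ is nonincreasing on $[0,\pi]$. Evaluating it at $\pi$ gives

$$P_k\ge\big(\psi(k)/\psi(\ell)\big)^2P_\ell .$$

If $\ell>L$, then $\psi(\ell)=(L+\mu)/(2+\alpha(L-\mu))\le(L+\mu)/2$, while $\psi(k)\ge k/2$. If $\ell=L$, then $\psi(k)/\psi(L)$ is smallest at $\alpha=1/L$. In both cases,

$$P_k\ge\Big(\frac k{\max\{L+\mu,\ 2L-k\}}\Big)^2P_\ell .\tag{22}$$

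*2) The case $\kappa=L/\mu\le20$.* Take $F(w)=L\|w\|^2/2$ and $k=L$. By (22), the gap on the circle is

$$\frac{P_L}{2L}\ge\frac\kappa{(\kappa+1)^2}\cdot\frac{P_\ell}{2\mu}\ge\frac{20}{441}\cdot\frac{P_\ell}{2\mu}>\frac1{23}\cdot\frac{P_\ell}{2\mu}.$$

*3) The case $\kappa>20$.* The polynomial $2k^2-(L+\mu)k+L\mu$ is negative at $k=0.46L$ and positive at $k=L/2$. Let $k$ be its root between these values, and put $m=L\mu/k$. Then $m+2k=L+\mu$ and $m\le L$. With $\rho=\|y\|$, define

$$F(x,y)=\frac{(mx+kr)^2}{2m}+h(x,\rho),\qquad h(x,\rho)=\begin{cases}0,&x\ge\rho,\\ \frac k2(\rho-x)^2,&0\le x\le\rho,\\ \frac k2(\rho-x)^2-kx^2,&-\rho\le x\le0,\\ k\rho^2,&x\le-\rho.\end{cases}$$

The values and first derivatives agree on the interfaces, so $F$ is continuously differentiable. It is nonnegative and vanishes at $(-kr/m,0)$.

For smoothness, the Hessians in $(x,\rho)$ on the four regions are

$$\begin{pmatrix}m&0\\0&0\end{pmatrix},\quad\begin{pmatrix}m+k&-k\\-k&k\end{pmatrix},\quad\begin{pmatrix}m-k&-k\\-k&k\end{pmatrix},\quad\begin{pmatrix}m&0\\0&2k\end{pmatrix}.$$

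The second has trace $L+\mu$ and determinant $L\mu$, so its eigenvalues are $\mu$ and $L$. The third is the second minus $\operatorname{diag}(2k,0)$, so its eigenvalues lie in $[\mu-2k,L]\subset[-L,L]$. The remaining eigenvalue of $\nabla^2F$, in the angular direction, is $\partial_\rho h/\rho\in[0,2k]$. Hence Assumption 1 holds.

For the PL condition, put $X=mx+kr$, $A=-\partial_xh=k(\rho-|x|)_+$ and $B=\partial_\rho h$. In every region, $0\le A\le B$ and $h\le B^2/(2k)$. Since $k>\mu$,

$$\|\nabla F\|^2-2\mu F\ge(X-A)^2+\Big(1-\frac\mu k\Big)A^2-\frac\mu mX^2=\Big(1-\frac\mu m\Big)X^2-2XA+\Big(2-\frac\mu k\Big)A^2 .$$

The relations $mk=L\mu$ and $m+2k=L+\mu$ give $(1-\mu/m)(2-\mu/k)=1$, with both factors positive. The last expression is therefore a square, and Assumption 2 holds.

At $x=0$ and $\rho=r$, we have $X=A=B=kr$, so $\nabla F(0,y)=(0,ky)$ as required. Note that $k+m=L+\mu-k\ge L/2$ and $2L-k\ge L+\mu$. By (22), the gap on the circle is

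$$\frac{k^2r^2}2\Big(\frac1m+\frac1k\Big)=\frac{k+m}L\cdot\frac{P_k}{2\mu}\ge\frac12\Big(\frac{0.46}{1.54}\Big)^2\frac{P_\ell}{2\mu}>\frac1{23}\cdot\frac{P_\ell}{2\mu}.$$

This completes the proof. ∎
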